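# Combinations of Weak Classifiers: An Elementary Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji and Ma bounded the generalization error of a majority vote of $n$ randomly drawn weak perceptrons by $O(\nu\ln n/\sqrt n)$, where $\nu$ measures their weakness. We give a short proof that pairs each wrong response of a perceptron with a right one. It uses only Chebyshev's inequality and the usual bound on the middle binomial coefficient. A few more lines remove the logarithm. The original proof takes the dimension $d$ large without saying how large. Some condition is needed, because a parity effect leaves an error of order $\min(1,\nu/\sqrt d)$ for every $n$. Under the original assumption that $d$ and $\nu$ are large, our proof gives the bound in exactly the range where it is true.**

***Index Terms*—Weak classifiers, majority vote, generalization error, hypergeometric distribution, space-complexity.**

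## I. Introduction

TWO quantities decide whether a majority vote labels a sample correctly: the number of voters, and the advantage of one random voter over guessing on that sample. The effect of the first is easy to estimate. The second is harder, since classifiers that beat guessing on average need not do so on each sample.

Ji and Ma [5] studied this question for a perceptron with binary weights. Their main theorem [5, Theorem 1] states that $n=2L+1$ randomly drawn weak classifiers have a combined generalization error

$$\epsilon_g=O\!\left(\frac{\nu\ln n}{\sqrt n}\right)\tag{1}$$

when $n$ is large and $L\gg\nu$. They estimate the advantage through a Gaussian approximation.

We obtain the advantage by comparing probabilities two at a time. The resulting lower bound is proportional to the probability of the sample's distance from the class boundary. That probability cancels when we average over samples, and only a harmonic sum remains.

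Section II sets up the problem and discusses earlier work. Section III states the one lemma we need, Section IV gives the theorems, and Section V concludes. The whole proof of the main bound is in Appendix A. Appendixes B and C contain complements on which that proof does not depend.

## II. Background

### A. Performance of a Combined Classifier

We use the model of [5, Section VI]. A sample $x$ is uniform on $\{-1,1\}^d$. Put

$$S=x_1+\cdots+x_d,\qquad p_s=\Pr(S=s).$$

The label is $t=1$ (Class 1) if $S>0$, and $t=0$ (Class 2) otherwise.

A weak classifier is a vector $w\in\{-1,1\}^d$ with exactly $h$ entries equal to $-1$, where $1\le h<d/2$. It outputs 1 if $w^Tx\ge0$, and 0 otherwise. Put

$$r=d-2h,\qquad \nu=d/r.$$

Thus $h=\frac d2(1-\frac1\nu)$, which is condition (3) of [5]. There $h$ and $\nu$ are written $d_h$ and $\nu'$.

The combined classifier $C_n$ is the majority vote of $n=2L+1$ weak classifiers, drawn uniformly and independently. Its generalization error is $\epsilon_g=\Pr(C_n(x)\ne t)$. As in [5], the probability is over both the sample and the classifiers.

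### B. Previous Work

Combining weak classifiers goes back to boosting [10], [3] and stochastic discrimination [6]. Later, Miyoshi, Hara, and Okada [9] expressed the error of a vote of perceptrons as a Gaussian integral in the limit $d\to\infty$. Lopes [7] bounded the distance between a finite and an infinite ensemble under a density assumption, which the present discrete model does not satisfy.

The only earlier proof of (1) that we know is [5, Appendix A]. It writes the error as a sum of binomial tails whose parameters are hypergeometric tails. It takes the latter to be monotone in the distance to the boundary, replaces one by a Gaussian approximation, applies the Chernoff bound, and tunes a cutoff.

The approximation comes without a remainder, and the monotonicity can fail (Section III). One could repair this route with a Berry–Esseen theorem, using the representation of a hypergeometric variable as a sum of independent Bernoulli variables [12] (see also [1], [8]). Those results would then carry the difficulty. Ai and Pelekis [1] estimate hypergeometric tails from first principles, but their lower bounds stay below $1/2$ and so give no advantage over guessing.

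Our proof needs no limit theorem, Stirling formula, exponential tail bound, or monotonicity of the error. From [5] we keep the conditioning on $x$, the hypergeometric count, and the idea of setting aside samples near the boundary. Comparing terms on opposite sides of a center is a classical device, associated for the binomial law with Simmons [11]. Inequality (9) below is a first-moment analog of Lévy's inequality between concentration and variance (see [8]).

### C. Problems To Tackle

We address three questions.

1) Can (1) be proved without approximating any distribution?
2) Is the logarithm needed?
3) How large must $d$ be?

## III. Weak Classifiers

Let $A(x)$ be the fraction of weak classifiers that misclassify $x$. The *advantage* on $x$ is $\gamma(x)=1-2A(x)$.

The advantage can be negative, and it need not grow with $|S|$. For $d=5$ and $h=2$, a sample with $S=1$ is misclassified by three of the ten weak classifiers, and a sample with $S=3$ by six. The cause is that $w^Tx\equiv S-2h\pmod 4$ for every weak classifier, and this residue class can be badly placed relative to the threshold.

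This effect matters only near the boundary. Call $x$ *regular* if $|S|\ge8\nu$, or if $d$ is even and $S>0$.

*Lemma 1:* If $x$ is regular and $|S|=s$, then

$$\gamma(x)\ge\frac{s\,p_s}{34\,\nu}.$$

The proof is in Appendix A.

## IV. Theoretical Analysis

### A. The Results

Theorem 1 is the main bound, with explicit constants and no largeness assumptions. Theorem 2 removes its logarithm. Theorem 3 shows that the term due to irregular samples cannot be omitted.

### B. A Bound on Generalization Error

*Theorem 1:* For all $d$, $h$, and odd $n$,

$$\Pr(C_n(x)\ne t,\ x\text{ regular})\le\frac{71\,\nu(1+\ln n)}{\sqrt n},\tag{2}$$

and

$$\epsilon_g\le\frac{71\,\nu(1+\ln n)}{\sqrt n}+\min\left(1,\frac{9\nu}{\sqrt d}\right).\tag{3}$$

The proof is in Appendix A. For $n\ge3$, (3) gives (1) as soon as $d$ is at least of order $n/\ln^2n$.

The quantity actually estimated in [5, Appendix A] is the error conditional on Class 1. For odd $d$ it equals $\epsilon_g$ by symmetry. For even $d$, Class 1 consists of regular samples and has probability at least $1/4$. In that case (2) bounds the conditional error as in (1), with no restriction on the size of $d$.

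*Remark:* We use the true majority, as does the proof in [5]. The rule printed in [5, eq. (1)] already outputs 1 on $L$ positive votes. Under that rule our upper bounds at most double (see the end of Appendix A). Theorem 3 also remains valid, since its proof counts only errors on Class 2.

### C. Space-Complexity

*Theorem 2:* In (2) and (3), the factor $71(1+\ln n)$ can be replaced by $408$.

The proof is in Appendix B. Hence, if $\nu\le\epsilon\sqrt d/18$, then $O(\nu^2/\epsilon^2)$ weak classifiers suffice for an error of at most $\epsilon$.

### D. A Limit on the Weakness Factor

*Theorem 3:* If $d\ge256$ and $\nu\ge16$, then for every odd $n$,

$$\epsilon_g\ge\frac1{512}\min\left(1,\frac{\nu}{\sqrt d}\right).$$

The proof is in Appendix C. Thus (1) is false if it is read as allowing $n\to\infty$ with $d$ and $\nu$ fixed. This is so even for odd $d$, where there are no ties. Likewise, a weakness factor of order $\sqrt d$, as suggested in [5, Section VI-F], leaves an error bounded away from zero.

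Theorems 1 and 3 together determine the range of the original theorem.

*Corollary 1:* On any family of parameters with $d\ge256$, $\nu\ge16$, and $n\ge3$, the bound (1) holds if and only if

$$\min\left(1,\frac\nu{\sqrt d}\right)=O\!\left(\frac{\nu\ln n}{\sqrt n}\right).$$

Necessity is Theorem 3, and sufficiency is (3). So for large $d$ and $\nu$, which [5] assumes, Theorem 1 yields (1) whenever (1) is true.

## V. Conclusions

One pairing of hypergeometric probabilities gives the advantage of a weak perceptron, and Chebyshev's inequality then gives the bound of Ji and Ma. The same pairing yields the better rate $\nu/\sqrt n$ and exposes an error of order $\min(1,\nu/\sqrt d)$ that additional voters cannot remove. We leave open whether random thresholds, such as those in the experiments of [5], eliminate this residual error.

## Appendix A
## Proofs of Lemma 1 and Theorem 1

We use the following standard fact.

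**(F)** A sum of $m$ independent fair signs takes any given value with probability at most $1/\sqrt m$.

Indeed, for $m=2k-1$ or $m=2k$ the largest probability is $\prod_{j\le k}\frac{2j-1}{2j}$. Its square is at most $\prod_{j\le k}\frac{2j-1}{2j+1}=\frac1{2k+1}$.

*Proof of Lemma 1:* Let $z=\operatorname{sign}(S)\,x$, which has $i=(d-s)/2$ entries equal to $-1$. For a random weak classifier $w$, put $Y=w^Tz$. If $w$ and $z$ are both $-1$ in exactly $k$ positions, then $Y$ equals $y=d-2i-2h+4k$. This has probability

$$q(y)=\binom ik\binom{d-i}{h-k}\Big/\binom dh,$$

which is positive exactly when $0\le k\le\min(i,h)$.

The classifier is wrong when $Y<0$, and also when $Y=0$ if $S<0$. In the residue class $d-2i-2h+4\mathbb Z$, list the wrong values as $y_0>y_1>\cdots$ and the right values as $y_0'<y_1'<\cdots$. Then $y_l'-y_l=4(2l+1)$, and the sum $\kappa=y_l+y_l'=2y_0+4$ does not depend on $l$. Always $\kappa\le4$, and $\kappa\le0$ if $d$ is even and $S>0$. Regularity therefore gives

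$$\kappa\le\frac{s}{2\nu}=\frac{rs}{2d}.\tag{4}$$

*Step 1: Each right value outweighs its wrong partner.* We show that

$$q(y_l')-q(y_l)\ge(2l+1)\,\delta\,q(y_l),\qquad\text{where }\delta=\frac{s}{8\nu h}.\tag{5}$$

Let $k$ and $k'=k+2l+1$ correspond to $y_l$ and $y_l'$. We may assume $q(y_l)>0$, so $k\ge0$. We have $4(k+k')=4i-2r+\kappa=4h-2s+\kappa$, and $\kappa\le\min(r,s)$ by (4). Hence $k'\le\min(i,h)$. Canceling factorials gives

$$\frac{q(y_l')}{q(y_l)}=\prod_{j=1}^{2l+1}\frac{(i-k'+j)(h-k'+j)}{(k+j)(d-i-h+k+j)}=:\prod_{j=1}^{2l+1}\frac{N_j}{D_j}.\tag{6}$$

Let $a_j$ be the sum of the two factors of $N_j$, and $b_j$ the sum of the two factors of $D_j$. Both lie in $(0,d]$, and $b_j-a_j=\kappa/2$. Since $4N_j=a_j^2-(i-h)^2$ and $4D_j=b_j^2-(d-i-h)^2$,

$$4(N_j-D_j)=rs-\frac\kappa2\,(a_j+b_j).\tag{7}$$

By (4) this is at least $rs/2$. Also $D_j\le hd$. Each ratio $N_j/D_j$ is therefore at least $1+rs/(8hd)=1+\delta$, and (5) follows.

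*Step 2: No value is very likely.* For fixed $w$ and random $x$, the variables $(S+w^Tx)/2$ and $(S-w^Tx)/2$ are independent sums of $d-h$ and $h$ fair signs. By (F),

$$p_s\,q(y)=\Pr(S=s,\ w^Tx=y)\le\frac1{\sqrt{h(d-h)}}\le\frac1h.\tag{8}$$

Now expand the square of $A=\sum_lq(y_l)$. Exactly $2l+1$ ordered pairs of indices have maximum $l$, so

$$A^2\le\frac1{hp_s}\sum_l(2l+1)\,q(y_l).\tag{9}$$

Summing (5) over $l$ and applying (9) gives

$$\gamma\ge\delta hp_sA^2=\frac{sp_s}{32\nu}(1-\gamma)^2\ge\frac{sp_s}{32\nu}(1-2\gamma).$$

Thus $\gamma\ge sp_s/(32\nu+2sp_s)$. Finally, $sp_s\le1\le\nu$, because each of the values $-s,-s+2,\dots,s$ of $S$ has probability at least $p_s$. Q.E.D.

*Proof of Theorem 1:* Fix a regular $x$ with $|S|=s$. Score each voter $+1$ if it is right and $-1$ if it is wrong. The scores are independent, with mean $\gamma>0$ and variance at most 1. The vote errs only if their sum is negative. By Chebyshev's inequality and Lemma 1,

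$$\Pr(C_n(x)\ne t\mid x)\le\min\left(1,\frac1{n\gamma^2}\right)\le\frac1{\gamma\sqrt n}\le\frac{34\,\nu}{s\,p_s\sqrt n}.\tag{10}$$

Since $\Pr(|S|=s)=2p_s$, the regular samples with $|S|=s$ contribute at most $68\nu/(s\sqrt n)$ to the error. The sum of $1/s$ over $\sqrt{d/n}<s\le\sqrt{dn}$ is at most $1+\ln n$. Outside this range, (F) and Chebyshev's inequality give

$$\Pr\big(0<|S|\le\sqrt{d/n}\big)\le\frac2{\sqrt n},\qquad\Pr\big(|S|>\sqrt{dn}\big)\le\frac1n.$$

Adding the three contributions proves (2).

An irregular sample has $|S|<8\nu$. This allows at most $8\nu+1\le9\nu$ values of $S$, so (F) gives (3). Q.E.D.

Under the rule mentioned in the Remark, an error forces the sum of the scores to be at most 1. If $n\gamma^2>4$, then $n\gamma-1\ge n\gamma/2$. Chebyshev's inequality therefore gives $\min(1,4/(n\gamma^2))$ in (10), which amounts to halving $\gamma$.

## Appendix B
## Proof of Theorem 2

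*Proof:* Let $s$ and $u$ range over the nonnegative values of $S$, and put $p^*=\max_up_u$, which is $p_0$ or $p_1$. The identity $(d+u+2)p_{u+2}=(d-u)p_u$ gives

$$p_u-p_{u+2}\le p^*\,\frac{(u+2)^2-u^2}{2d},\qquad 2up_u=(d+u)p_u-(d+u+2)p_{u+2}.$$

Both relations telescope, the second to a formula of de Moivre [2]. We obtain

$$p_s\ge\frac{p^*}2\quad\text{for }s\le\sqrt d,\qquad\qquad\sum_{u\ge s}up_u=\frac{d+s}2\,p_s\le d\,p_s.\tag{11}$$

Consequently,

$$\Pr(0<S\le s)\le2sp_s\quad\text{if }s\le\sqrt d,\qquad\Pr(S\ge s)\le sp_s\quad\text{if }s>\sqrt d.$$

Fix $\tau>0$. Among the positive $s$ with $sp_s\le\tau$, apply the first bound to the largest $s\le\sqrt d$ and the second to the smallest $s>\sqrt d$, whenever these exist. With $Z=|S|\,p_{|S|}$, symmetry gives $\Pr(0<Z\le\tau)\le6\tau$.

Put $\beta=34\nu/\sqrt n$. By Lemma 1 and the first inequality of (10), the left side of (2) is at most

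$$E\left[\min(1,\beta^2/Z^2);\,Z>0\right]=\int_0^1\Pr\left(0<Z\le\frac\beta{\sqrt v}\right)dv\le12\beta=\frac{408\,\nu}{\sqrt n}.$$

The irregular samples are counted as before. Q.E.D.

## Appendix C
## Proof of Theorem 3

*Proof:* Put $m=\min(\nu,\sqrt d)\ge16$. Consider the integers $s$ with $1\le s\le m/4$ such that

$$s\equiv2h\pmod4\quad\text{if $d$ is even},\qquad s\equiv2h-1\pmod4\quad\text{if $d$ is odd}.$$

They have the parity of $d$, and there are at least $\lfloor m/16\rfloor\ge m/32$ of them.

By Chebyshev's inequality, $|S|<2\sqrt d$ with probability at least $3/4$. This event allows at most $3\sqrt d$ values of $S$, so $p^*\ge1/(4\sqrt d)$. By (11), each of our integers has $p_s\ge1/(8\sqrt d)$.

Fix such an $s$ and a sample with $S=-s$. We show that $A\ge1/2$. In the notation of Appendix A, $y_0\in\{0,-1\}$, so $\kappa\ge2$.

Take a pair with $y_l'\le d/2$. Then $y_l=\kappa-y_l'\ge-d/2$. Within its residue class, the support of $Y$ runs from $r+s-d$ to $d-|r-s|$. Since $r+s\le d/2$, both values lie in the support, which is all that the identities (6) and (7) require. Here

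$$rs\le\frac d4,\qquad a_j+b_j=d-\frac{y_l'-y_l}2+4j\ge\frac d2,\qquad4D_j\le d^2.$$

So (7) gives $4(N_j-D_j)\le-d/4$, and (6) gives $q(y_l')\le(1-\frac1{4d})\,q(y_l)$.

For the remaining right values we use Hoeffding's inequality [4]: a sum of $d$ independent fair signs exceeds $\lambda>0$ with probability at most $e^{-\lambda^2/(2d)}$. With the equality in (8) and $d\ge256$, this yields

$$\sum_{y>d/2}q(y)\le\frac{e^{-d/8}}{p_s}\le8\sqrt d\,e^{-d/8}\le\frac1{8d}.$$

Summing over all right values gives

$$1-A\le\left(1-\frac1{4d}\right)A+\frac1{8d},$$

which rearranges to $A\ge1/2$.

A majority of any odd number of independent voters therefore errs on this sample with probability at least $1/2$. Hence

$$\epsilon_g\ge\frac m{32}\cdot\frac1{8\sqrt d}\cdot\frac12=\frac m{512\sqrt d}.$$

Q.E.D.

## References

[1] J. Ai and C. Pelekis, "On lower bounds for hypergeometric tails," arXiv:2601.09485, 2026.

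[2] P. Diaconis and S. Zabell, "Closed form summation for classical distributions: Variations on a theme of de Moivre," *Statist. Sci.*, vol. 6, pp. 284–302, 1991.

[3] Y. Freund, "Boosting a weak learning algorithm by majority," in *Proc. 3rd Wkshp. Computational Learning Theory*, 1990, pp. 202–216.

[4] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[5] C. Ji and S. Ma, "Combinations of weak classifiers," *IEEE Trans. Neural Networks*, vol. 8, no. 1, pp. 32–42, 1997.

[6] E. M. Kleinberg, "Stochastic discrimination," *Ann. Math. Artificial Intell.*, vol. 1, pp. 207–239, 1990.

[7] M. E. Lopes, "Estimating a sharp convergence bound for randomized ensembles," arXiv:1303.0727.

[8] L. Mattner and J. Schulz, "On normal approximations to symmetric hypergeometric laws," arXiv:1404.7657.

[9] S. Miyoshi, K. Hara, and M. Okada, "Analysis of ensemble learning using simple perceptrons based on online learning theory," arXiv:cond-mat/0403632.

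[10] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, pp. 197–227, 1990.

[11] T. C. Simmons, "A new theorem in probability," *Proc. London Math. Soc.*, vol. 26, 1895.

[12] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, pp. 734–743, 1982.
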